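# Robust Selection of Gaussian ARMA Models in Pseudodistance Loss: The Different Prices of Autoregressive and Moving Average Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the selection and estimation of centered Gaussian ARMA models when at most a fraction $\varepsilon$ of the observations has been replaced arbitrarily. The bound $\varepsilon$ is known and smaller than an absolute constant. The loss is the pseudodistance of order $\gamma>0$ per observation. We prove that the minimax asymptotic bias over all stationary invertible ARMA$(p,q)$ processes lies between constant multiples of $p\varepsilon^2+q\varepsilon$ and $p\varepsilon^2+q\varepsilon+\varepsilon\ln(1/\varepsilon)$. The two bounds have the same order when $p\varepsilon+q\ge\ln(1/\varepsilon)$. In this loss, long autoregressions therefore tolerate contamination up to the order $p^{-1/2}$, although a fraction $1/(p+1)$ can already spoil every residual. Long moving averages tolerate only the order $1/q$. The upper bound is attained by a penalized criterion that selects the orders and satisfies a finite-sample oracle inequality. We give no fast algorithm for this criterion.

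**Keywords:** model selection; pseudodistance; robustness; ARMA models; minimax bias

## 1. Introduction

Classical criteria such as AIC [1] and BIC [2] add to a measure of fit a penalty that is the same for every parameter. Robust criteria, for example those of [3,4], change the measure of fit and still build the penalty from the number of parameters. Toma, Karagrigoriou and Trentou [5] followed this route with the pseudodistances of [6–8], also known as $\gamma$-divergences. They obtained a criterion for linear regression, showed that the measure of fit has gross error sensitivity $1/\gamma$ in the normal model, and named time series as a next step.

Time series bring an obstacle that regression does not have. In an autoregression of order $p$, one wrong observation enters $p+1$ residuals, so a fraction $1/(p+1)$ of outliers can spoil all of them. With a moving average part, one outlier can reach every later residual ([9], Chapter 8). Even small outliers can hide the low part of a spectrum with a large dynamic range [10].

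Several remedies exist. Outliers can be estimated jointly with the parameters [11,12], their propagation can be bounded [13], or the affected residuals can be deleted [14]. Muler, Peña and Yohai [13] compute maximum bias curves numerically for first-order models and leave robust model selection for later study. The closest finite-sample result is that of Bhatia et al. [15]. Their algorithm is fast, but they assume that the positions of the outliers are independent of the series. They also require a contamination fraction of order at most $1/(p\ln n)$, reduced further by the dynamic range.

To choose a penalty, one needs to know how much discrepancy each parameter must cost under contamination. We know of no earlier answer to this question. Let $\mathcal B_\gamma(p,q,\varepsilon)$ be the minimax asymptotic bias in pseudodistance over all centered, stationary, invertible Gaussian ARMA$(p,q)$ processes. For $\gamma>0$ and known $\varepsilon$ below an absolute constant, we prove

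$$c_\gamma\,(p\varepsilon^2+q\varepsilon)\ \le\ \mathcal B_\gamma(p,q,\varepsilon)\ \le\ C_\gamma\Big(p\varepsilon^2+q\varepsilon+\varepsilon\ln\frac1\varepsilon\Big).\tag{1}$$

Apart from a term that does not depend on the orders, an autoregressive parameter costs $\varepsilon^2$ and a moving average parameter costs $\varepsilon$. A criterion that charges these two prices attains the upper bound without knowing the orders.

Our measure of fit is a global version of the joint estimation in [11,12]. The passage from affinities to risk bounds follows [16,17]. The new ingredient is a determinant inequality, Proposition 1. Its proof combines the nested dissection ordering [18], a Calderón–Zygmund stopping time and a lemma of Kovrijkine [19]. The lower bounds use a coordinatewise coupling in the spirit of Marton [20].

Section 2 describes the models and the loss. Section 3 contains the determinant inequality, the criterion and the lower bounds. Section 4 applies these results, and Section 5 concludes. The proofs are collected in Appendix A.

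## 2. Pseudodistances Between Gaussian Time Series

Let $\mathbb T=\mathbb R/\mathbb Z$, represented by $[-1/2,1/2)$, and let $z=e^{2\pi i\lambda}$. Polynomials in $z$ are regarded as functions on $\mathbb T$. Integrals of such functions are taken with respect to Lebesgue measure. The letters $c,C$ denote positive absolute constants, and $c_\gamma,C_\gamma$ depend only on $\gamma$.

For a positive even continuous function $f$, let $T(f)$ be the $n\times n$ matrix with entries $\int f z^{s-t}$. Thus $x^\top T(f)x=\int f|\hat x|^2$, where $\hat x=\sum_t x_tz^t$. Let $P_f=\mathcal N(0,T(f))$, with density $\varphi_f$.

The ARMA$(p,q)$ model $\mathcal M_{p,q}$ consists of the spectral densities

$$f=|\alpha|^2/|a|^2,$$

where $a$ and $\alpha$ are real polynomials of degrees at most $p$ and $q$, without zeros in the closed unit disc. For $\kappa\ge1$, let $\mathcal M_{p,q}(\kappa)$ contain those $f$ that have a representation with

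$$\max_{\mathbb T}|a|^2\le\kappa\min_{\mathbb T}|a|^2,\qquad \max_{\mathbb T}|\alpha|^2\le\kappa\min_{\mathbb T}|\alpha|^2 .$$

Every $f\in\mathcal M_{p,q}$ belongs to $\mathcal M_{p,q}(\kappa)$ for large $\kappa$.

The clean series $X\in\mathbb R^n$ is not observed. With $d_H$ denoting the number of coordinates in which two vectors differ, we assume the following.

**(C)** The observed series $Y$ satisfies $d_H(X,Y)\le\varepsilon n$.

The positions and values of the outliers may depend on all of $X$. This is a worst-case form of the general replacement model of [21].

The pseudodistance of order $\gamma>0$ between a fitted density $\varphi$ and a true density $\psi$ is

$$R_\gamma(\varphi,\psi)=\frac{\ln\int\varphi^{\gamma+1}}{\gamma+1}+\frac{\ln\int\psi^{\gamma+1}}{\gamma(\gamma+1)}-\frac{\ln\int\varphi^\gamma\psi}{\gamma}.$$

Szegő's theorem [22] states that $n^{-1}\ln\det T(f)\to\int\ln f$. Evaluating the three Gaussian integrals therefore gives the pseudodistance per observation,

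$$\bar R_\gamma(g,f):=\lim_{n\to\infty}\frac{R_\gamma(\varphi_g,\varphi_f)}n=\frac1{2\gamma}\int\Big[\ln\frac{g+\gamma f}{1+\gamma}-\frac{\ln g+\gamma\ln f}{1+\gamma}\Big].\tag{2}$$

We work with the symmetric member of this family,

$$D(f,g):=2\bar R_1(g,f)=\int\Lambda,\qquad \Lambda:=\ln\frac{f+g}{2\sqrt{fg}}=\ln\cosh\Big(\frac12\ln\frac fg\Big).$$

As a function of $x=\ln(f/g)$, the integrand in (2) is comparable to $\min(x^2,|x|)$. Hence

$$c_\gamma D\le\bar R_\gamma\le C_\gamma D,\qquad \int|\ln f-\ln g|\le C(\sqrt D+D).\tag{3}$$

A bound on $D$ thus controls every pseudodistance with $\gamma>0$, as well as the mean absolute error of the log-spectrum. Convexity of $\ln\cosh$ and the inequality $\cosh2x\le\cosh^4x$ also give

$$D(f,g)\le2D(f,h)+2D(h,g).\tag{4}$$

## 3. Model Selection Criteria under Contamination

### 3.1. The Discrepancy That Survives the Outliers

For $S\subset\{1,\dots,n\}$, define

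$$\Delta_S(\phi)=\ln\det T(\phi)_{SS},\qquad \Gamma_S(f,g)=\Delta_S\Big(\frac1g\Big)-\Delta_S\Big(\frac1{f+g}\Big).$$

The total separation between two processes is about $nD(f,g)$. The proof of Proposition 3 shows that $\Gamma_S$ bounds, up to boundary terms, the part that is lost when the observations in $S$ can be altered.

**Proposition 1.** *Let $f,g\in\mathcal M_{r,0}$ with $1\le r\le n$, and let $D=D(f,g)$. For every set $S$ with $k$ elements,*

$$\Gamma_S(f,g)\le C\Big\{(nD)^{3/4}\Big(\frac{rk^2}n\Big)^{1/4}+D\sqrt{nk}+k\Big\}.\tag{5}$$

No condition is placed on the spacing of $S$ or on the dynamic ranges of $f$ and $g$. A moving average factor can be exchanged for about $n/k$ autoregressive factors, which leads to the next bound.

**Proposition 2.** *There is an absolute constant $\varepsilon_0\in(0,1/8]$ such that, for all $f,g\in\mathcal M_{p,q}(\kappa)$ and $k=|S|\le2\varepsilon_0n$,*

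$$\Gamma_S(f,g)\le\frac n2D(f,g)+C\,\mathcal E,\qquad \mathcal E:=\frac{pk^2}n+(q+1)k+(p+q)\ln\kappa.\tag{6}$$

Let $\varphi_g^S(x)$ be the maximum of $\varphi_g(y)$ over all $y$ that agree with $x$ outside $S$.

**Proposition 3.** *Under the assumptions of Proposition 2,*

$$\int_{\mathbb R^n}\sqrt{\varphi_f\,\varphi_g^S}\ \le\ \exp\Big\{-\frac n4D(f,g)+C\,\mathcal E\Big\}.\tag{7}$$

### 3.2. The Criterion and Its Robustness Properties

Fix $n\ge2$, $0<\varepsilon\le\varepsilon_0$, $\kappa\ge1$ and a nonempty set $\mathcal C\subset\{0,\dots,n\}^2$ of candidate orders. For $m=(p,q)\in\mathcal C$, define

$$Q_m=\min\Big\{-\frac1n\ln\varphi_g(x):\ g\in\mathcal M_m(\kappa),\ d_H(x,Y)\le\varepsilon n\Big\},\tag{8}$$

$$\operatorname{pen}(m)=C_0\Big\{(p+q+1)\frac{\ln(n\kappa)}n+p\varepsilon^2+q\varepsilon+\varepsilon\ln\frac1\varepsilon\Big\},\tag{9}$$

$$\operatorname{IC}(m)=Q_m+2\operatorname{pen}(m).\tag{10}$$

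When $X$ has a density, the minimum in (8) is attained almost surely. Indeed, $x$ ranges over finitely many affine subspaces that avoid the origin, and $\mathcal M_m(\kappa)$ is compact up to scale. After minimization over the scale, the objective is continuous and tends to infinity with $\|x\|$.

Call $m$ *adequate* if $Q_m\le\min_{\mathcal C}\operatorname{IC}$. Any minimizer of IC is adequate. We select an adequate model $\hat m$ with the smallest penalty, and let $\hat f$ be a spectral density attaining $Q_{\hat m}$.

**Theorem 1.** *There is an absolute constant $C_0$ for which the following holds. Assume (C) with $\varepsilon\le\varepsilon_0$, and let $m\in\mathcal C$ and $f\in\mathcal M_m(\kappa)$.*

*(a) If $X\sim P_f$, then with probability at least $1-1/n$,*

$$D(f,\hat f)\le24\operatorname{pen}(m),\qquad \operatorname{pen}(\hat m)\le\operatorname{pen}(m),\qquad \Big|Q_{\hat m}+\frac1n\ln\varphi_f(X)\Big|\le2\operatorname{pen}(m).$$

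*(b) If $X$ has any law $P$ with finite Kullback–Leibler divergence $\operatorname{KL}(P\|P_f)$, then*

$$E\,D(f,\hat f)\le24\operatorname{pen}(m)+\frac{16}n\big\{\operatorname{KL}(P\|P_f)+1\big\}.$$

The bound $\kappa$ enters only through $(\ln\kappa)/n$. One may take $\kappa=e^{\sqrt n}$, for example, so that every fixed ARMA process is eventually covered. The procedure does not involve $\gamma$, and by (3) its guarantee holds for all $\gamma>0$ at once.

### 3.3. Lower Bounds

We next show that the terms $p\varepsilon^2$ and $q\varepsilon$ cannot be avoided. Let $0<\varepsilon\le1$ and $\nu=\lceil100/\varepsilon\rceil$.

**Proposition 4.** *Suppose that two positive even continuous spectral densities satisfy*

$$f\le g\le f+1,\qquad \int_{|\lambda|\ge1/(2\nu)}\frac1f\le\frac6\nu.\tag{11}$$

*Then, for every $n$, there is a coupling of $X\sim P_f$ and $X'\sim P_g$ such that $\Pr\{d_H(X,X')>\varepsilon n\}\le1/4$.*

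Condition (11) allows $f$ to be arbitrarily small on a band of width $1/\nu$. The lower bound depends on how deep a trough the model can place in this band.

#### 3.3.1. The Case of Autoregressive Models

An autoregression can produce a trough whose logarithmic depth is of order $p\varepsilon$.

**Proposition 5.** *For every $p\ge1$, there are $f,g\in\mathcal M_{p,0}$ satisfying (11) with $D(f,g)\ge cp\varepsilon^2$.*

#### 3.3.2. The Case of Moving Average Models

A moving average can place all its zeros near the band, which gives a logarithmic depth of order $q$.

**Proposition 6.** *For every $q\ge1$, there are $f,g\in\mathcal M_{0,q}$ satisfying (11) with $D(f,g)\ge cq\varepsilon$.*

Together, the two cases give the following result.

**Theorem 2.** *Let $p+q\ge1$ and $0<\varepsilon\le1$. There are two densities in $\mathcal M_{p,q}$, not depending on $n$, with the following property. For every $n$ and every estimator $\tilde f$, one of them, say $f_0$, and some contamination satisfying (C) give*

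$$\Pr\big\{D(f_0,\tilde f)\ge c\,(p\varepsilon^2+q\varepsilon)\big\}\ge\frac38\qquad\text{when }X\sim P_{f_0}.$$

Any pair satisfying (11) has $\int\min\{1,\ln(g/f)\}\le7/\nu$. A loss that truncates the log-ratio would therefore see no dependence on the orders in these examples. The difference between the two kinds of parameter lies in the size of the errors on a small set of frequencies, which the pseudodistance records. For large orders the examples have large dynamic ranges, and we do not claim Theorem 2 for a fixed $\kappa$.

## 4. Applications

### 4.1. The Minimax Bias

Consider sequences of estimators $\tilde f_n$, which may depend on $p$, $q$ and $\varepsilon$. Define $\mathcal B_\gamma(p,q,\varepsilon)$ as the infimum of the numbers $t$ for which some such sequence satisfies

$$\Pr\{\bar R_\gamma(\tilde f_n,f)>t\}\to0$$

for every $f\in\mathcal M_{p,q}$ and every sequence of contaminations satisfying (C).

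**Theorem 3.** *Let $\gamma>0$, $0<\varepsilon\le\varepsilon_0$ and $p,q\ge0$. Then (1) holds. Moreover, $\mathcal B_\gamma(p,q,\varepsilon)$ has the exact order $p\varepsilon^2+q\varepsilon$ in each of the following cases:*

*(a) $p\varepsilon+q\ge\ln(1/\varepsilon)$;*

*(b) $q=0$ and $1\le p\le10^{-3}/\varepsilon$.*

In particular, as $\varepsilon\to0$ with the orders allowed to vary, the minimax bias vanishes if and only if $p\varepsilon^2\to0$ and $q\varepsilon\to0$.

For example, take $\varepsilon=p^{-2/3}$. Every window of length $p$ may then contain about $p^{1/3}$ outliers. The minimax bias is of order $p^{-1/3}$ for autoregressions of order $p$, and of order $p^{1/3}$ for moving averages of the same order.

### 4.2. Identification of the Orders

Let $X\sim P_f$, under the assumptions of Theorem 1. Suppose that $D(f,g)>24\operatorname{pen}(m)$ for every $g$ in every other candidate model whose penalty is at most $\operatorname{pen}(m)$. Then Theorem 1(a) gives $\hat m=m$ with probability at least $1-1/n$.

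If all candidates are autoregressions, the selected order is at most the true order with the same probability. This needs no separation condition.

### 4.3. The Value of the Criterion

Robustness is assessed in [5] through the estimator of the minimal discrepancy, denoted there by $W_{\theta_0}$. For a Gaussian process, the value of this discrepancy per observation tends to $\ln\sigma^2/\{2(1+\gamma)\}$ plus a constant depending on $\gamma$. Here $\sigma^2=\exp\int\ln f$ is the innovation variance.

**Corollary 1.** *For $0<\varepsilon\le\varepsilon_0$, the bounds (1) also hold, with absolute constants, for the minimax asymptotic absolute error in estimating $\ln\sigma^2$ over $\mathcal M_{p,q}$. The upper bound is attained by $2Q_{\hat m}-\ln(2\pi e)$, with $\kappa=n$ and $(p,q)\in\mathcal C$.*

Thus, for ARMA models, no estimator of the minimal discrepancy has a contamination bias bounded independently of the orders.

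## 5. Conclusions

For centered Gaussian ARMA models and a small known contamination level, we determined the minimax bias in pseudodistance up to constants and an additive term $\varepsilon\ln(1/\varepsilon)$. The number of parameters alone does not determine this bias. The criterion (10) weights the two kinds of parameter differently and attains the upper bound with unknown orders.

Several questions remain open. We have not decided whether the additive term is needed outside the two cases of Theorem 3. Theorem 1 does not cover the Kullback–Leibler loss $\gamma=0$, so it does not bound the prediction error of the fitted filter. Finally, the minimization in (8) is combinatorial and $C_0$ has not been calibrated. A practical procedure with the same guarantee would be valuable.

## Abbreviations

| | |
|---|---|
| AIC | Akaike Information Criterion |
| BIC | Bayesian Information Criterion |
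| ARMA | Autoregressive moving average |
| KL | Kullback–Leibler divergence |
| TV | Total variation distance |

## Appendix A

For a finite-dimensional space $V$ of polynomials, let $K_V=\sum_i|u_i|^2$, where $(u_i)$ is an orthonormal basis of $V$ in $L^2(\mathbb T)$. Then $\int K_V=\dim V$, and $K_V(\lambda)$ is the maximum of $|u(\lambda)|^2$ over unit vectors $u\in V$.

**Lemma A1.**

*(a) For positive continuous $\phi$, we have $\ln\det(\int\phi u_i\bar u_j)_{ij}\ge\int K_V\ln\phi$. In particular, $\ln\det T(\phi)\ge n\int\ln\phi$.*

*(b) If $A\succeq B\succ0$, then $\det A_{SS}/\det B_{SS}\le\det A/\det B$.*

*(c) If $A\succeq\eta B\succ0$ with $0<\eta\le1$, and $\operatorname{rank}(A-B)\le s$, then $\det A\ge\eta^s\det B$.*

*(d) If $f\in\mathcal M_{p,q}(\kappa)$, then $T(f)^{-1}\succeq\kappa^{-2}T(1/f)$, and $T(f)^{-1}-T(1/f)$ has rank at most $2(p+q)$.*

**Proof.** For (a), choose the basis so that the matrix is diagonal, and apply Jensen's inequality to each entry. Part (b) follows from the monotonicity of Schur complements. In (c), all eigenvalues of $B^{-1}A$ are at least $\eta$, and at most $s$ of them differ from 1.

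The first claim in (d) follows from $\max f\le\kappa^2\min f$. For the second, note that $T(\phi)$ multiplies $\hat x$ by $\phi$ and projects onto the frequencies $1,\dots,n$. Take $\hat x=|\alpha|^2\hat y$, with $y$ supported on $\{p+q+1,\dots,n-p-q\}$. Neither projection in $T(f)T(1/f)x$ has any effect, so this vector equals $x$. Such vectors form a subspace of codimension at most $2(p+q)$. $\square$

**Lemma A2.** *Let $u\ne0$ be a polynomial of degree at most $L$ with $|u|\le1$ on $\mathbb T$. For every arc $I$ and every $F\subset I$ of positive measure,*

$$\inf_F\ln\frac1{|u|}\le C\Big(L|I|+\inf_I\ln\frac1{|u|}\Big)\ln\frac{e|I|}{|F|}.$$

**Proof.** Lemma 1 of [19] states the following. Let $\Phi$ be analytic in $|\zeta|<5$, with $|\Phi(0)|\ge1$ and $M=\max_{|\zeta|\le4}|\Phi|$. Let $I_0\ni0$ be a real interval of length 1, and let $F_0\subset I_0$ have positive measure. Then

$$\sup_{I_0}|\Phi|\le(C/|F_0|)^{\ln M/\ln2}\sup_{F_0}|\Phi|.$$

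Let $\lambda_0$ maximize $|u|$ on the closure of $I$, and write the maximum as $e^{-y}$. Apply this result to $\Phi(\zeta)=e^yu(e^{2\pi i(\lambda_0+|I|\zeta)})$. The maximum principle gives $\ln M\le y+8\pi L|I|$, and the claim follows on taking logarithms. $\square$

In the next lemma and in the proof of Proposition 1, write $f=|a|^{-2}$ and $g=|b|^{-2}$, with $\deg a,\deg b\le r$. By the Fejér–Riesz theorem, $|a|^2+|b|^2=|w|^2$ for a polynomial $w$ of degree at most $r$. Then

$$\Lambda=\ln\frac{|w|^2}{2|ab|},\qquad \frac1{f+g}=\frac14|w|^2e^{-2\Lambda}.\tag{A1}$$

**Lemma A3.** *Let $V$ be a $d$-dimensional space of polynomials of the form $wh$, with $\deg h<L-r$. Then*

$$\int K_V\Lambda\le C\big\{(LD)^{3/4}\sqrt d+D\sqrt{Ld}+d\big\}.$$

**Proof.** Assume $d\ge1$ and write $K=K_V$. The elements of $V$ have degree less than $L$, so $K\le L$. For an arc $I$, put

$$\ell_I=L|I|,\qquad d_I=\int_IK,\qquad \Lambda_I=\frac1{|I|}\int_I\Lambda.$$

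*Step 1: one arc.* We claim that

$$\int_IK\Lambda\le C(\ell_I+\Lambda_I)\sqrt{\ell_Id_I}\qquad\text{if }\ell_I\ge1.\tag{A2}$$

Let $\rho=d_I/\ell_I\in(0,1]$. The average of $K$ on $I$ is $\rho L$. Hence some unit vector $wh\in V$ satisfies $|wh|^2\ge\rho L$ at a point of $I$. Set

$$u=w^2h^2/L,\qquad v=2ab\,h^2/L.$$

Both are polynomials of degree less than $2L$. They satisfy $|v|=|u|e^{-\Lambda}\le|u|\le1$ and $\sup_I|u|\ge\rho$.

The set where $\Lambda\le2\Lambda_I$ occupies at least half of $I$. Lemma A2, applied to $u$ on this set, gives

$$\inf_I\ln\frac1{|v|}\le2\Lambda_I+C\Big(\ell_I+\ln\frac1\rho\Big).$$

Now apply Lemma A2 to $v$ and use $\Lambda\le\ln(1/|v|)$. For every $F\subset I$ of positive measure,

$$\inf_F\Lambda\le H\ln\frac{e|I|}{|F|},\qquad H:=C\Big(\ell_I+\Lambda_I+\ln\frac1\rho\Big).$$

The decreasing rearrangement of $\Lambda$ on $I$ is therefore at most $H\ln(e|I|/x)$ at the point $x$. Since $0\le K\le L$ and $\int_IK=L\rho|I|$,

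$$\int_IK\Lambda\le LH\int_0^{\rho|I|}\ln\frac{e|I|}x\,dx=Hd_I\ln\frac{e^2}\rho.$$

As $\ell_I\ge1$, we have $H\le C(\ell_I+\Lambda_I)\ln(e^2/\rho)$. The bound $\ln^2(e^2/\rho)\le C\rho^{-1/2}$ now proves (A2).

*Step 2: choice of the arcs.* If $D>L$, then (A2) with $I=\mathbb T$ gives the bound $CD\sqrt{Ld}$.

Suppose that $D\le L$, and consider the maximal dyadic arcs with $\Lambda_I>\ell_I$. They are disjoint proper subarcs of $\mathbb T$, and by continuity they cover $\{\Lambda>0\}$. The parent of each such arc fails the defining inequality, so $\Lambda_I\le4\ell_I$. Moreover,

$$\sum_I\ell_I^2\le\sum_I\ell_I\Lambda_I\le LD.$$

By (A2) and the Cauchy–Schwarz inequality, the arcs with $\ell_I\ge1$ contribute at most

$$C\sum_I\ell_I^{3/2}d_I^{1/2}\le C\Big(\sum_I\ell_I^3\Big)^{1/2}\sqrt d\le C(LD)^{3/4}\sqrt d.$$

The arcs with $\ell_I<1$ contribute at most

$$4\sum_{\ell_I<1}|I|\sup_IK\le4\int K+\frac4L\int|K'|\le4(1+2\pi)d.$$

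The last step is Bernstein's inequality in $L^1$ for the trigonometric polynomial $K$. $\square$

**Proof of Proposition 1.** Let $V$ be the span of $\{wz^s:s\in S\}$. Since $1/g\le|w|^2$, Lemma A1(a) and (A1) give

$$\Gamma_S(f,g)\le k\ln4+2\int K_V\Lambda.\tag{A3}$$

We split $V$ into orthogonal subspaces to which Lemma A3 applies.

*Construction.* Cover $\{1,\dots,n\}$ by $n'=\lceil n/r\rceil$ consecutive cells of length $r$. Let $J$ be the least integer with $2^J\ge n'$, so that $2^Jr\le4n$. Label the cells $t+1,\dots,t+n'$, where $t$ is uniform on $\{0,\dots,2^J-1\}$. The *level* of cell $i$ is the largest $j\le J$ such that $2^j$ divides $i$.

For a cell $i$ of level $j$, let $N_i$ be the set of cells $i'$ with $|i'-i|<2^j$. For a set $N$ of cells, let $V(N)$ be spanned by the $wz^s$ with $s\in S$ in those cells. Define the orthogonal difference

$$W_i=V(N_i)\ominus V(N_i\setminus\{i\}).$$

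Its dimension $d_i$ is the number of points of $S$ in cell $i$.

*Orthogonality.* Let $i'\ne i$ have level $j'\le j$.

If $i'\in N_i$, then $j'<j$ and $N_{i'}\subset N_i\setminus\{i\}$. Hence $W_{i'}\perp W_i$.

If $i'\notin N_i$, then $j<J$, and one of the cells $i\pm2^j$ lies strictly between $N_i$ and $N_{i'}$. Since $wz^s\perp wz^{s'}$ whenever $|s-s'|>r$, we again have $W_{i'}\perp W_i$.

The dimensions add up to $k$. Thus $V=\bigoplus_iW_i$ and $K_V=\sum_iK_{W_i}$.

*Summation.* For a cell of level $j$, the space $W_i$, multiplied by a suitable power of $z$, satisfies the assumption of Lemma A3 with $L_j=2^{j+1}r$. There are at most $2^{J-j}\le8n/L_j$ cells of level $j$. Let $k_j$ be the number of points of $S$ in them. By the Cauchy–Schwarz inequality, the sum of $\sqrt{d_i}$ over these cells is at most $\sqrt{8nk_j/L_j}$. Therefore

$$\int K_V\Lambda\le C\sum_{j=0}^J\Big\{D^{3/4}L_j^{1/4}\sqrt{nk_j}+D\sqrt{nk_j}+k_j\Big\}.$$

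The left side does not depend on $t$, and $Ek_j\le2^{-j}k$. Taking expectations and using Jensen's inequality gives three geometric series, with ratios $2^{-1/4}$, $2^{-1/2}$ and $2^{-1}$. Their sum is at most

$$C\{D^{3/4}r^{1/4}\sqrt{nk}+D\sqrt{nk}+k\}.$$

With (A3), this proves (5). $\square$

**Proof of Proposition 2.** First suppose that $k\le p+q$. The oscillation of $\ln(f/g)$ is at most $4\ln\kappa$, so $\max\Lambda\le D+2\ln\kappa$. Hence

$$\Gamma_S(f,g)\le k\max\ln(1+f/g)\le k(\ln4+2D+4\ln\kappa),$$

which implies (6) because $k\le n/4$.

Now suppose that $k>p+q$. Write $f=|\alpha/a|^2$ and $g=|\beta/b|^2$, with $\alpha(0)=\beta(0)=1$. Then $\alpha\beta=\prod_{j=1}^{2q}(1-\zeta_jz)$, where $|\zeta_j|<1$. Put $N=\lceil n/k\rceil$ and $\theta=e^{-1/N}$, and define

$$\omega=\prod_{j=1}^{2q}\frac{|1-\theta\zeta_jz|^2}{\theta\,|1-\zeta_jz|^2},\qquad \chi=\prod_{j=1}^{2q}\ \sum_{s=0}^{N-1}(\theta\zeta_jz)^s.$$

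The identity $|1-\theta y|^2-\theta|1-y|^2=(1-\theta)(1-\theta|y|^2)$ shows that $\omega\ge1$. Jensen's formula gives $\int\ln\omega=2q/N\le2qk/n$.

The densities $f^*=|a\beta\chi|^{-2}$ and $g^*=|b\alpha\chi|^{-2}$ are autoregressive, and $f^*/g^*=f/g$. Since $\theta^N=1/e$,

$$\frac{\omega f}{f^*}=\frac{\omega g}{g^*}=\theta^{-2q}\prod_j|1-(\theta\zeta_jz)^N|^2\in[e^{-2q},e^{4q}].\tag{A4}$$

From $\omega\ge1$ and (A4), we obtain

$$\Delta_S\Big(\frac1{f+g}\Big)\ge\Delta_S\Big(\frac1{f^*+g^*}\Big)-4qk,\qquad \Delta_S\Big(\frac1{\omega g}\Big)\le\Delta_S\Big(\frac1{g^*}\Big)+2qk.$$

Parts (a), (c) and (d) of Lemma A1 give $\ln\det T(1/g)\le-n\int\ln g+4(p+q)\ln\kappa$. Parts (a) and (b) then give

$$\Delta_S\Big(\frac1g\Big)-\Delta_S\Big(\frac1{\omega g}\Big)\le\ln\frac{\det T(1/g)}{\det T(1/(\omega g))}\le2qk+4(p+q)\ln\kappa.$$

Combining these inequalities,

$$\Gamma_S(f,g)\le\Gamma_S(f^*,g^*)+8qk+4(p+q)\ln\kappa.$$

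The orders of $f^*$ and $g^*$ are at most $r=\max\{1,p+q+2q(N-1)\}$. Since $k>p+q$ and $N-1\le n/k$, we have $r\le3n$ and $rk^2/n\le pk^2/n+(3q+1)k$.

Apply Proposition 1 with $3n$ in place of $n$; this does not change $\Gamma_S$. By Young's inequality, the first term on the right of (5) is at most $nD/4+Crk^2/n$. The second is at most $nD/4$ if $\varepsilon_0$ is small enough. This proves (6). $\square$

**Proof of Proposition 3.** Let $U$ be the matrix whose columns are the coordinate vectors indexed by $S$. For $A\succ0$, put

$$A^S=A-AU(U^\top AU)^{-1}U^\top A.$$

The form $x^\top A^Sx$ is the minimum of $y^\top Ay$ over all $y$ that agree with $x$ outside $S$. Thus $A\mapsto A^S$ is monotone and homogeneous. Also, $A^S$ is the inverse of the $S^c\times S^c$ block of $A^{-1}$, padded with zeros. Hence $\operatorname{rank}(A^S-B^S)\le\operatorname{rank}(A-B)$.

Write $A_f=T(f)^{-1}$ and $B_f=T(1/f)$, and likewise for $g$. Gaussian integration gives

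$$\int\sqrt{\varphi_f\varphi_g^S}=(\det A_f\det A_g)^{1/4}\det\Big(\frac{A_f+A_g^S}2\Big)^{-1/2}.\tag{A5}$$

By the preceding remarks and Lemma A1(c,d),

$$\det(A_f+A_g^S)\ge\kappa^{-8(p+q)}\det(B_f+B_g^S).$$

With $G=B_g-B_g(B_f+B_g)^{-1}B_g$, the matrix determinant lemma yields

$$\det(B_f+B_g^S)=\det(B_f+B_g)\,\frac{\det G_{SS}}{\det(B_g)_{SS}}.$$

Moreover,

$$x^\top Gx=\min_{y\in\mathbb R^n}\int\Big(\frac{|\hat y|^2}f+\frac{|\hat x-\hat y|^2}g\Big)\ge\int\frac{|\hat x|^2}{f+g}.$$

The last ratio of determinants is therefore at least $e^{-\Gamma_S(f,g)}$. By Lemma A1(a), the logarithm of (A5) is at most

$$-\frac n4\int\ln(fg)-\frac n2\int\ln\frac{f+g}{2fg}+\frac12\Gamma_S(f,g)+4(p+q)\ln\kappa.$$

The first two terms add up to $-nD/2$. Proposition 2 completes the proof. $\square$

**Proof of Theorem 1.** *Step 1: discretization.* Let $m'=(p',q')\in\mathcal C$. The members of $\mathcal M_{m'}(\kappa)$ are exactly the functions $sh_1/h_2$, where $s>0$ and $h_1,h_2$ are even trigonometric polynomials of degrees at most $q',p'$ with values in $[1,\kappa]$.

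Divide the range $[-\kappa,\kappa]$ of each Fourier coefficient into intervals of length $1/(3n^2)$. Choose one admissible pair $(h_1,h_2)$ from each box that contains one. This gives at most $(7\kappa n^2)^{p'+q'+2}$ pairs. Within a box, each polynomial varies by at most $1/n$ in supremum norm.

Combine the chosen pairs with the scales $s=e^{j/n}$, $j\in\mathbb Z$, to obtain a set $\mathcal G_{m'}\subset\mathcal M_{m'}(\kappa)$. For every $g\in\mathcal M_{m'}(\kappa)$ there is $g'\in\mathcal G_{m'}$ with $g\le g'\le e^{5/n}g$. Consequently,

$$\varphi_g\le e^{5/2}\varphi_{g'},\qquad n|D(f,g)-D(f,g')|\le\frac52.\tag{A6}$$

Since $D(f,g)\ge\max\{0,\frac12|\int\ln(f/g)|-\ln2\}$, summing over the scales gives

$$\sum_{g\in\mathcal G_{m'}}e^{-nD(f,g)/8}\le Cn\,(7\kappa n^2)^{p'+q'+2}.\tag{A7}$$

*Step 2: a uniform inequality.* Let $k=\lfloor2\varepsilon n\rfloor$, and define

$$Z=e^2\sum_{m'\in\mathcal C}\ \sum_{g\in\mathcal G_{m'}}\ \sum_{|S|=k}\sqrt{\frac{\varphi_g^S(X)}{\varphi_f(X)}}\ \exp\Big\{\frac n8D(f,g)-\frac n2\big[\operatorname{pen}(m)+\operatorname{pen}(m')\big]\Big\}.$$

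There are at most $(n+1)^2$ models and at most $\exp\{Cn\varepsilon\ln(1/\varepsilon)\}$ sets $S$. Apply Proposition 3 with the orders $\max(p,p')$ and $\max(q,q')$, and then use (A7). If $C_0$ is a sufficiently large absolute constant, this gives $E_{P_f}Z\le1/n$.

Put $\xi=(2/n)\ln\max(Z,1)$ and $Q^*=-n^{-1}\ln\varphi_f(X)$. Every $x$ admissible in (8) satisfies $d_H(x,X)\le k$. By (A6), for all such $x$, all $m'\in\mathcal C$ and all $g\in\mathcal M_{m'}(\kappa)$,

$$-\frac1n\ln\varphi_g(x)\ge Q^*+\frac14D(f,g)-\operatorname{pen}(m)-\operatorname{pen}(m')-\xi.\tag{A8}$$

*Step 3: the selected model.* The pair $(f,X)$ is admissible for $m$, so $Q_m\le Q^*$. If $\tilde m$ minimizes IC, then

$$Q_{\hat m}\le\operatorname{IC}(\tilde m)\le Q^*+2\operatorname{pen}(m).\tag{A9}$$

Applying (A8) to $\tilde m$ gives $\operatorname{pen}(\hat m)\le\operatorname{pen}(\tilde m)\le3\operatorname{pen}(m)+\xi$. Applying it to $\hat m$ then gives

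$$D(f,\hat f)\le24\operatorname{pen}(m)+8\xi.\tag{A10}$$

Under $P_f$, Markov's inequality shows that $\xi=0$ with probability at least $1-1/n$. Work on this event.

If $\operatorname{pen}(\tilde m)\le\operatorname{pen}(m)$, then $\operatorname{pen}(\hat m)\le\operatorname{pen}(m)$. Otherwise, (A8) gives $\operatorname{IC}(\tilde m)\ge Q^*\ge Q_m$, so $m$ is adequate and the same conclusion holds. Inequalities (A8) and (A9) now give $|Q_{\hat m}-Q^*|\le2\operatorname{pen}(m)$. This proves (a).

For (b), the variational inequality for relative entropy gives

$$E_P\ln\max(Z,1)\le\operatorname{KL}(P\|P_f)+\ln E_{P_f}\max(Z,1)\le\operatorname{KL}(P\|P_f)+1.$$

It remains to take expectations in (A10). $\square$

**Proof of Proposition 4.** Let $J$ be the set of indices in $\{1,\dots,n\}$ that are not divisible by $\nu$. Put $\Sigma=T(f)_{JJ}$ and $H=T(g)_{JJ}-\Sigma$. Then $0\preceq H\preceq I$.

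*Step 1: a trace bound.* Fix $t\in J$. Let $\eta$ be the $1/\nu$-periodic function that equals $z^t$ for $|\lambda|<1/(2\nu)$. Its Fourier coefficients vanish outside $\nu\mathbb Z$. For $x$ supported on $J$, it follows that $x_t=\int\hat x\,\overline{(z^t-\eta)}$.

The function $z^t-\eta$ vanishes on the band and has modulus at most 2. The Cauchy–Schwarz inequality and (11) give $x_t^2\le(24/\nu)\,x^\top\Sigma x$. Hence $(\Sigma^{-1})_{tt}\le24/\nu$, and $\operatorname{tr}\Sigma^{-1}\le24n/\nu$.

*Step 2: the coupling.* Let $e_t$ be the coordinate vectors and $v_t=He_t$. Pass from $\Sigma$ to $\Sigma+H$ in $R$ rounds. In each round, add the matrices $(e_tv_t^\top+v_te_t^\top)/(2R)$, $t\in J$, one at a time. For fixed $n$, all intermediate matrices dominate $(1-O(1/R))\Sigma$, so they are covariance matrices for large $R$.

A step indexed by $t$ leaves the joint law of the other coordinates unchanged. Keep these coordinates equal, and couple the two conditional laws of coordinate $t$ maximally. The probability of a change then equals the TV distance between the two joint laws.

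As $F\to0$, the KL divergence between $\mathcal N(0,A+F)$ and $\mathcal N(0,A)$ is $(\frac14+o(1))\|A^{-1/2}FA^{-1/2}\|^2$, in Frobenius norm. By Pinsker's inequality, for large $R$ the probability of a change is at most

$$\frac1R\sqrt{(\Sigma^{-1})_{tt}\,(H\Sigma^{-1}H)_{tt}}.$$

Compose these couplings. By the Cauchy–Schwarz inequality, the expected number of changed coordinates is at most

$$\sqrt{\operatorname{tr}\Sigma^{-1}\cdot\operatorname{tr}(H^2\Sigma^{-1})}\le\operatorname{tr}\Sigma^{-1}.$$

Complete both vectors outside $J$ by their conditional laws. At most $n/\nu$ indices lie outside $J$, so $E\,d_H(X,X')\le25n/\nu\le\varepsilon n/4$. Markov's inequality finishes the proof. $\square$

**Proof of Proposition 5.** For a positive even trigonometric polynomial $h$ of degree at most $p/2$, put

$$g=\frac1h,\qquad f=\frac1{h+h^2}.$$

Then $f,g\in\mathcal M_{p,0}$, $0\le g-f\le1$ and $g/f=1+h$. We use the Fejér kernel

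$$F_r(\lambda)=\frac{\sin^2\pi(r+1)\lambda}{(r+1)\sin^2\pi\lambda}.$$

It has degree $r$ and satisfies $F_r\le r+1$, $\int F_r=1$ and $\int F_r^2\ge2(r+1)/3$.

*Case $p<20\nu$.* Take $r=\lfloor p/2\rfloor$ and $h=(1+F_r)/(20\nu)$. Then $h\le1$ and $\int1/f\le2\int h=1/(5\nu)$, so (11) holds. Also, $D(f,g)\ge c\int h^2\ge cp/\nu^2$.

*Case $p\ge20\nu$.* Take $r=\lfloor p/2\rfloor-\nu\ge0.4p$. With $\mathcal T_r$ the Chebyshev polynomial of degree $r$, define

$$\tau(\lambda)=\mathcal T_r\Big(\frac{\cos\pi\lambda}{\cos(\pi/(2\nu))}\Big),\qquad h=\frac{1+F_{\nu-1}\tau^2}\nu.$$

The function $\tau^2$ is a trigonometric polynomial of degree $r$, so $\deg h\le p/2$.

On $|\lambda|\ge1/(2\nu)$ we have $|\tau|\le1$. There $h\le2$, and the integral of $h$ is at most $2/\nu$. This gives (11).

On $|\lambda|\le1/(4\nu)$ we have $F_{\nu-1}/\nu\ge4/\pi^2$ and

$$\ln\frac{\cos\pi\lambda}{\cos(\pi/(2\nu))}\ge\int_{\pi/(4\nu)}^{\pi/(2\nu)}x\,dx\ge\frac1{2\nu^2}\ge\ln\cosh\frac1\nu.$$

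Thus $\tau\ge\cosh(r/\nu)$ and $h\ge e^{2r/\nu}/\pi^2$ on this set. It follows that $\Lambda\ge r/\nu-\ln(2\pi)\ge0.3p/\nu$ there. The set has measure $1/(2\nu)$, so $D(f,g)\ge0.15p/\nu^2$.

In both cases the claim follows from $\nu\le101/\varepsilon$. $\square$

**Proof of Proposition 6.** Take

$$f=6^{-q}+\Big(\frac{\sin\pi\lambda}{\sin(\pi/(2\nu))}\Big)^{2q},\qquad g=f+1.$$

Both are positive even trigonometric polynomials of degree $q$, so they belong to $\mathcal M_{0,q}$. Condition (11) follows from

$$\int_{|\lambda|\ge1/(2\nu)}\frac1f\le\int_{|\lambda|\ge1/(2\nu)}\frac{\sin^2(\pi/(2\nu))}{\sin^2\pi\lambda}\,d\lambda\le\frac2\pi\sin\frac\pi{2\nu}\le\frac1\nu.$$

For $|\lambda|\le1/(8\nu)$, the squared ratio of sines in $f$ is at most $(\pi/8)^2<1/6$. On this set $f\le2\cdot6^{-q}\le3^{-q}$, so $g/f\ge3^q$ and $\Lambda\ge cq$. Hence $D(f,g)\ge cq/\nu$. $\square$

**Proof of Theorem 2.** Use the pair from Proposition 5 if $p\varepsilon^2\ge q\varepsilon$, and the pair from Proposition 6 otherwise. Let $(X,X')$ be the coupling of Proposition 4.

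When the truth is $f$, report $Y=X'$ if $d_H(X,X')\le\varepsilon n$, and $Y=X$ otherwise. When the truth is $g$, report the clean series. Both mechanisms satisfy (C), and the two laws of $Y$ are within TV distance $1/4$.

By (4), the events $\{D(f,\tilde f)<D(f,g)/4\}$ and $\{D(g,\tilde f)<D(f,g)/4\}$ are disjoint. Their probabilities under the respective laws add up to at most $5/4$. One of them therefore has probability at most $5/8$. $\square$

**Proof of Theorem 3.** The lower bound follows from Theorem 2 and (3). For the upper bound, use Theorem 1(a) with $\kappa=n$ and any candidate set containing $(p,q)$. Case (a) is then immediate.

For case (b), consider the windows of $2p$ consecutive observations. Let $\mathcal H$ be the class of sets $\{x\in\mathbb R^{2p}:x^\top Mx>t\}$, with $M$ and $t$ rational. This class is countable and has finite Vapnik–Chervonenkis dimension. For such classes, relative frequencies converge uniformly, almost surely, under every stationary ergodic process [23].

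Choose $\tilde f\in\mathcal M_{p,0}$ to minimize, within $1/n$, the largest difference over $\mathcal H$ between the observed window frequencies and the model probabilities. At most a fraction $2p\varepsilon+o(1)$ of the windows is affected by outliers. The window laws under $f$ and $\tilde f$ therefore differ on $\mathcal H$ by at most $4p\varepsilon+o(1)$. Sets in $\mathcal H$ approximate the set where one Gaussian density exceeds the other, so the same bound holds for the TV distance.

For centered nonsingular Gaussian laws, [24] gives

$$\operatorname{TV}\ge\frac1{100}\min\Big\{1,\Big(\sum_i\mu_i^2\Big)^{1/2}\Big\},$$

where the $\mu_i$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2-I$. Eventually, then, $(\sum_i\mu_i^2)^{1/2}\le500p\varepsilon\le1/2$. Hence the KL divergence of the true window law from the fitted one is at most $Cp^2\varepsilon^2$.

Both processes are Markov of order $p$. In the chain rule for this divergence, each of the last $p$ terms equals

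$$\frac12\int\Big(\frac f{\tilde f}-1-\ln\frac f{\tilde f}\Big)\ge D(f,\tilde f),$$

where we used $\ln\frac{1+x}2\le\frac{x-1}2$. The other terms are nonnegative, so $D(f,\tilde f)\le Cp\varepsilon^2$. $\square$

**Proof of Corollary 1.** By Szegő's theorem and the law of large numbers, $-n^{-1}\ln\varphi_f(X)\to\frac12\ln(2\pi e\sigma^2)$ in probability. The upper bound follows from the last inequality in Theorem 1(a).

The pair used for Theorem 2 satisfies $g\ge f$, so $\int\ln g-\int\ln f\ge2D(f,g)$. The same two-point argument gives the lower bound. $\square$
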